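\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{\mathsf{d}_{\mathrm H}}

\begin{document}
\title{Exact Optimality of Hamming Balls of Linear Radius\\ in a Range of Even Powers of the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sason used a generalized Han's inequality to bound the number of pairs of words within Hamming distance $\tau$ in a binary code of length $n$ and given size. This paper finds the exact maximum when the size is that of a Hamming ball of radius $s$, where $\eps n\le s\le(\frac12-\eps)n$, and $\tau$ is even with $\tau_0(\eps)\le\tau\le(1-\eps)\,2s(n-s)/n$. The Hamming balls are the only maximizers. Since $\tau_0(\eps)$ does not depend on $n$, the result covers fixed, slowly growing and linear values of $\tau$. Neither the parity condition nor the lower threshold can be dropped. For the sizes between those of the above balls, and for every $\tau$ below the same upper limit, the maximum is determined for large $n$ up to a factor which depends only on $\eps$. The proof rests on a hypercontractive inequality for the height at which a random chain leaves a down-set.
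\end{abstract}

\section{Introduction}

Information inequalities give short proofs of many bounds in extremal combinatorics. A classical example is the edge-isoperimetric inequality for the binary hypercube, which follows from Han's inequality. A more general question asks for the largest number of pairs within Hamming distance $\tau$ in a set $\A\subseteq\{0,1\}^n$ of given size. These pairs are the edges of the confusion graph of the code $\A$, and the question is the edge-isoperimetric problem for the $\tau$-th power of the hypercube. It goes back to Kahn, Kalai and Linial \cite{KKL}.

The second of the two parts of Sason's paper \cite{Sason} is devoted to this problem. Its main result \cite[Theorem~2]{Sason} bounds the number of pairs at distance $d$ by
\begin{equation}\label{eq:sason}
\frac{\binom{n-1}{d-1}\,|\A|\,\bigl(\log_2|\A|-\frac nd\log_2\ell_d\bigr)}{2\log_2(m_d/\ell_d)},
\end{equation}
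where $m_d\le 2^d$ and $\ell_d$ are local parameters of $\A$. If only $|\A|$ is known, then one takes $m_d=2$ and $\ell_d=1$. Jakhar {\em et al.} \cite[Theorem~5]{Jakhar} extended \eqref{eq:sason} to general patterns of confusable coordinates; for the Hamming distance, their bound reduces to \eqref{eq:sason}. By other methods, Rashtchian and Raynaud \cite{RR} obtained bounds which are tight up to a factor $\exp(\Theta(\tau))$, and Kirshner and Samorodnitsky \cite{KS} showed that Hamming spheres are optimal up to a factor $O(d)$ for even $d$ below their typical distance.

Exact solutions are known for $\tau=1$ \cite{Harper,Hart}, for $|\A|=2^{n-1}$ \cite{KKL}, for $|\A|=2^{n-2}$ with $\tau\le\frac n2-1$ \cite{Yu}, and for sizes so small that the confusion graph can be complete \cite{Kleitman}. Apart from the last case, we know of no published exact solution with $\tau\ge2$ for codes whose rate is bounded away from~0 and~1.

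The present work gives such a solution. It applies to the sizes of the Hamming balls whose relative radius is bounded away from $0$ and $\frac12$, and to every even $\tau$ from a sufficiently large constant up to a fixed fraction, arbitrarily close to~1, of the typical distance in the ball. The proof has to be very precise when $\tau$ is small: changing the role of one coordinate alters a constant fraction of the ball, but changes its average degree only by a factor $1+O(\tau/n)$. We therefore describe a down-set by the height $J$ at which a random maximal chain leaves it. Its number of close pairs is equal to the expected number for a ball of random radius $J$, minus a nonnegative term which vanishes for balls. Only this term is approximated, and it is then bounded from below by a hypercontractive inequality.

Section~\ref{sec:prelim} sets the notation. Section~\ref{sec:results} states the results and relates them to earlier work. Section~\ref{sec:analysis} develops the tools and derives a stability estimate, from which the results are deduced in Section~\ref{sec:proofs}. Two computations are deferred to the appendices.

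\section{Preliminaries and Notation}\label{sec:prelim}

The following notation is used throughout.
\begin{itemize}
\item Words in $\{0,1\}^n$ are identified with subsets of $[n]=\{1,\ldots,n\}$. The weight of $x$ is $|x|$, the Hamming distance is $\dH$, and the words of weight $r$ form {\em layer} $r$.
\item $\B_j=\{x:|x|\le j\}$ and $V(j)=|\B_j|$. A {\em Hamming ball} of radius $j$ is a translate of $\B_j$.
\item $e_\tau(\A)$ is the number of unordered pairs of distinct words of $\A$ at distance at most $\tau$, and $e_{=d}(\A)$ is the number of those at distance exactly $d$.
\item $N(\A,\A')=|\{(x,y)\in\A\times\A':\dH(x,y)\le\tau\}|$. We write $N(\A)=N(\A,\A)=2e_\tau(\A)+|\A|$ and $\phi(j)=N(\B_j)$.
\item $T(r,r',d)$ is the number of pairs $(x,y)$ with $|x|=r$, $|y|=r'$ and $\dH(x,y)=d$. It is the multinomial coefficient with parts
\begin{equation}\label{eq:parts}
n_{11}=\tfrac{r+r'-d}2,\quad n_{10}=\tfrac{d+r-r'}2,\quad n_{01}=\tfrac{d-r+r'}2,\quad n_{00}=n-\tfrac{r+r'+d}2
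\end{equation}
if these are nonnegative integers, and it is zero otherwise.
\item $\mathrm H$ is the Shannon entropy and $\mathrm{H_b}$ is the binary entropy function, both in nats.
\item $c$ and $C$ denote positive constants which depend only on $\eps$ and may change from one occurrence to the next. The same applies to the constants in $O(\cdot)$ and $\asymp$.
\end{itemize}

\begin{definition}[Admissible parameters]
Let $\eps>0$. A triple $(n,s,\tau)$ of positive integers is {\em $\eps$-admissible} if
\[
\eps n\le s\le\bigl(\tfrac12-\eps\bigr)n,\qquad \tau\le(1-\eps)\,\frac{2s(n-s)}{n}.
\]
\end{definition}

\begin{definition}[Down-set and compression]
A set $\A$ is a {\em down-set} if it is closed under taking subsets. For $i\in[n]$, let $\A_0,\A_1\subseteq\{0,1\}^{n-1}$ be the sections of $\A$ at $x_i=0$ and $x_i=1$. The {\em compression} $\mathsf C_i\A$ is the set with sections $\A_0\cup\A_1$ and $\A_0\cap\A_1$, respectively.
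\end{definition}

Compressions preserve cardinality, and finitely many of them turn any set into a down-set. Their use for this problem is standard \cite{Kleitman,RR}.

\begin{lemma}\label{lem:basic}
The following holds for every $\tau\ge1$.
\begin{enumerate}[a)]
\item $N(\mathsf C_i\A)-N(\A)$ is twice the number of pairs in $(\A_0\setminus\A_1)\times(\A_1\setminus\A_0)$ at distance exactly $\tau$.
\item Let $\deg_j(r)=N(\{x\},\B_j)$, where $|x|=r$. Then $\deg_j(r)$ is nonincreasing in $r$. For $j<n$, the difference $\deg_j(j)-\deg_j(j+1)$ is equal to $\binom{j}{\tau/2}\binom{n-j-1}{\tau/2}$ if $\tau$ is even, and to zero if $\tau$ is odd.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For Item~a), fix $x,y\in\{0,1\}^{n-1}$ and count the close pairs of $\A$ which project to $(x,y)$. If $\dH(x,y)\ne\tau$, this count depends only on the numbers of preimages of $x$ and $y$ in $\A$. If $\dH(x,y)=\tau$, it is the number of sections which contain both words. Compression changes the latter only if the two words lie in different sections and each lies in just one, in which case it rises by one.

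For Item~b), let $i\notin x$. Flipping coordinate $i$ maps $x$ to $x\cup\{i\}$, and it permutes the words of $\B_j$ other than those with $|y|=j$ and $i\notin y$. Hence $\deg_j(r)-\deg_j(r+1)$ is the number of words $y$ with $|y|=j$, $i\notin y$ and $\dH(x,y)=\tau$.
\end{IEEEproof}

\section{Extremal Confusion Graphs}\label{sec:results}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is $\tau_0=\tau_0(\eps)$ with the following property. Let $(n,s,\tau)$ be $\eps$-admissible, with $\tau$ even and $\tau\ge\tau_0$. Then every $\A\subseteq\{0,1\}^n$ with $|\A|=V(s)$ satisfies
\[
e_\tau(\A)\le e_\tau(\B_s),
\]
with equality if and only if $\A$ is a Hamming ball of radius $s$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proofmain}.
\end{IEEEproof}

The next result has no parity condition and no lower threshold on $\tau$.

\begin{corollary}\label{cor:order}
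Let $(n,s,\tau)$ be $\eps$-admissible, with $n$ sufficiently large in terms of $\eps$, and let $V(s-1)<M\le V(s)$. Then
\begin{equation}\label{eq:order}
\max_{|\A|=M}e_\tau(\A)\;\asymp\;\max_{|\A|=M}e_{=\tau}(\A)\;\asymp\;M\binom{s}{\lceil\tau/2\rceil}\binom{n-s}{\lfloor\tau/2\rfloor}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Section~\ref{sec:proofcor}.
\end{IEEEproof}

Two examples show that both conditions are needed in Theorem~\ref{thm:main}.

\begin{example}
Let $(n,s,\tau)$ be admissible with $\tau$ odd. Remove from $\B_s$ a word $x$ of weight $s$, and add a word of weight $s+1$ which is disjoint from $x$. This deletes $\deg_s(s)-1$ edges and creates $\deg_s(s+1)$ edges. By Lemma~\ref{lem:basic}b, one edge is gained, so the ball is not optimal.
\end{example}

\begin{example}
Fix $\tau$, let $n\to\infty$ with $s/n\to\sigma\in(0,\frac12)$, and put $R=\mathrm{H_b}(\sigma)/\ln2$. At most $\frac snV(s)$ words of $\B_s$ contain a given coordinate, so at most that many pairs in $\B_s$ differ in exactly a given nonempty set of coordinates. Thus $e_\tau(\B_s)\le(\sigma+o(1))\binom n\tau V(s)$. On the other hand, the binary expansion of $V(s)$ gives a disjoint union of subcubes which has $V(s)$ words and at least $(\frac12R^\tau-o(1))\binom n\tau V(s)$ edges. Since $1-R=O((1-2\sigma)^2)$, this set beats the ball if $\sigma$ is close to $\frac12$. Hence $\tau_0(\eps)$ must tend to infinity as $\eps\to0$.
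\end{example}

\subsection{Connections to Earlier Bounds}

\begin{remark}
Let $R=\frac1n\log_2|\A|$, and consider the edge density $\Theta_d=2e_{=d}(\A)/\bigl(\binom nd|\A|\bigr)$. With the default parameters, \eqref{eq:sason} reads $\Theta_d\le dR$. With $\ell_d=1$ and the most favorable value $m_d=2^d$, it reads $\Theta_d\le R$. Under the assumptions of Corollary~\ref{cor:order} with $\tau=d$, the largest value of $\Theta_d$ has the order of
\[
\binom{s}{\lceil d/2\rceil}\binom{n-s}{\lfloor d/2\rfloor}\Big/\binom nd\;\le\;e^{-2\eps^2d},
\]
where the inequality is Hoeffding's bound for the hypergeometric distribution \cite{Hoeffding}. The average influence of $d$ bits, which is studied in \cite[Theorem~3]{Sason}, is equal to $2^{1-n}|\A|(1-\Theta_d)$. In this range it is therefore at least $2^{1-n}|\A|(1-Ce^{-2\eps^2d})$, while the default bound of \cite{Sason} is positive only for $d<1/R$.
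\end{remark}

\begin{remark}
For admissible parameters, Corollary~\ref{cor:order} replaces the factors $\exp(\Theta(\tau))$ of \cite{RR} and $O(d)$ of \cite[Theorem~1.6]{KS} by a constant. We do not compute this constant or $\tau_0(\eps)$, so no improvement is claimed for small distances. The quantity $2s(n-s)/n$, which also limits the range in \cite{KS}, is the mean distance between two words of weight $s$. Larger distances are not treated here.
\end{remark}

\begin{remark}
Several ingredients of the proof have precedents. Hypercontractivity was applied to distance distributions in \cite{KKL,ACKL,KS}. Noise of fixed weight was compared with independent noise through their eigenvalues by Polyanskiy \cite{Polyanskiy} and Yu \cite{Yu}. Averaging over a random maximal chain is due to Lubell \cite{Lubell}. Lemma~\ref{lem:two}a below is the sharp biased two-point inequality of Oleszkiewicz \cite{Olesz}. We need a smaller exponent than this inequality allows, and obtain it from a one-sided constraint which down-sets satisfy.
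\end{remark}

\section{Analysis}\label{sec:analysis}

In this section and in the appendices, $(n,s,\tau)$ is $\eps$-admissible, and $\tau$ is even and sufficiently large in terms of $\eps$. From now on, $o(\cdot)$ refers to $\tau\to\infty$ with $\eps$ fixed, uniformly in all other parameters. Let
\[
\sigma=\frac sn,\qquad\delta=\frac\tau n,\qquad\rho=1-\frac{\delta}{2\sigma(1-\sigma)}\in[\eps,1).
\]
Fix $c_0=c_0(\eps)>0$ such that $(n,j,\tau)$ is $\frac\eps2$-admissible whenever $|j-s|\le c_0n$. For such $j$, define
\[
\lambda_j=\frac{n-j}j,\quad\kappa_j=\sqrt{\frac{n-j-\tau/2}{j-\tau/2}},\quad z_j=\frac{\tau/2}{\sqrt{(j-\tau/2)(n-j-\tau/2)}},\quad\beta_j=\frac{2\ln\kappa_j}{\ln\lambda_j}.
\]
The subscript is omitted if $j=s$. We have $(\sigma-\frac\delta2)(1-\sigma-\frac\delta2)-\frac{\delta^2}4=\rho\sigma(1-\sigma)$, and
\[
\kappa^2=\frac{\lambda+\rho}{\lambda^{-1}+\rho},\qquad\ln\frac{\kappa^2}\lambda=\int_0^{\delta/2}\Bigl(\frac1{\sigma-t}-\frac1{1-\sigma-t}\Bigr)\,dt.
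\]
These identities, and their analogues for $j$, give
\begin{equation}\label{eq:params}
\begin{gathered}
1+c\le\kappa_j\le\lambda_j\le C,\qquad z_j\le1-c,\qquad\beta_j\le2-c,\\
\beta_j-1\asymp\delta,\qquad|\beta_j-\beta|\le C\delta|j-s|/n.
\end{gathered}
\end{equation}
Put $p=2/\beta$, so that $\kappa^p=\lambda$, $p\ge1+c$ and $2-p\asymp\delta$. We use the scales
\[
K=\bigl\lceil\delta^{-1}\sqrt{\ln\tau}\,\bigr\rceil,\qquad L=\bigl\lceil\delta^{-1}\ln^2\tau\bigr\rceil,\qquad w=\ln^3\tau,
\]
and the window $\W=\{s-L,\ldots,s+L\}$. Note that $L=o(n/\sqrt\tau)$. A triple $(r,r',d)$ is called {\em near} if $r,r'\in\W$, $|r-r'|\le w$, $0\le\tau-d\le w$ and $T(r,r',d)>0$. Finally, let
\[
Z(j)=V(j)/V(s),\qquad\psi(j)=\sqrt{\phi(j)/\phi(s)}.
\]

\subsection{Counting Pairs in Hamming Balls}

\begin{lemma}\label{lem:balls}
Let $|j-s|\le c_0n$.
\begin{enumerate}[a)]
\item $T(j-i,j-i',\tau-l)\le T(j,j,\tau)\,\kappa_j^{-i-i'}z_j^{\,l}$ for all $i,i',l\ge0$. Moreover, $\phi(j)\asymp T(j,j,\tau)$ and $V(j)\asymp\binom nj$.
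\item $\phi(j-1)/\phi(j)=\kappa_j^{-2}+O(1/n)$ and $V(j-1)/V(j)=\lambda_j^{-1}+O(1/n)$.
\item If $j\in\W$, then $\psi(j)^2=Z(j)^{\beta+o(\delta)}$.
\item If $r,r'\in\W$ and $|r-r'|\le w$, then $\sum_{d\le\tau}T(r,r',d)\le C\sqrt{\phi(r)\phi(r')}$.
\item If $j'<j$ are in $\W$, then the sum of $T(r,r',d)$ over the near triples with $r,r'\in(j',j]$ is at least $(1-C\tau^{-1/2})\,\phi(s)\,(\psi(j)-\psi(j'))^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We may assume that $i+i'+l$ is even. Let $n_{ab}$ and $n_{ab}+t_{ab}$ be the parts \eqref{eq:parts} of $(j,j,\tau)$ and of $(j-i,j-i',\tau-l)$. Then
\begin{equation}\label{eq:ratio}
\frac{T(j-i,j-i',\tau-l)}{T(j,j,\tau)\,\kappa_j^{-i-i'}z_j^{\,l}}=\prod_{a,b}\frac{n_{ab}!\;n_{ab}^{t_{ab}}}{(n_{ab}+t_{ab})!}\in\Bigl[1-\frac{C(i+i'+l)^2}\tau,\;1\Bigr],
\end{equation}
since each factor lies between $\max\{0,1-t_{ab}^2/n_{ab}\}$ and~1. Also $\binom n{j-i}\le\lambda_j^{-i}\binom nj$. Summing geometric series gives Item~a).

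For Item~b), use the identities
\[
\phi(j-1)=\sum_{r,r'\le j,\;d\le\tau}T(r,r',d)\,\frac{n_{11}}{n_{00}+1},\qquad V(j-1)=\sum_{r\le j}\binom nr\frac r{n-r+1},
\]
where the parts are now those of $(r,r',d)=(j-i,j-i',\tau-l)$. The two fractions are $\kappa_j^{-2}+O((1+i+i'+l)/n)$ and $\lambda_j^{-1}+O((1+i)/n)$, and their weights decay geometrically by the bounds just proved.

By Item~b) and \eqref{eq:params}, each increment of $\ln\phi$ in $\W$ is $\beta+O(1/n+\delta L/n)=\beta+o(\delta)$ times the corresponding increment of $\ln V$. This gives Item~c). For $r\ge r'$, the sum in Item~d) is at most $C\phi(r)\kappa_r^{r'-r}$. By Item~b), $\kappa_r^{r'-r}=(1+O(w^2/n))\sqrt{\phi(r')/\phi(r)}$, and Item~d) follows.

For Item~e), let $h=j-j'$. Choose unit vectors $v_i\in\mathbb R^2$ which depend only on the parity of $i$, with $\langle v_0,v_1\rangle=z_j$. The sum of $z_j^{\,l}$ over $l\ge0$ with $i+i'+l$ even is $\langle v_i,v_{i'}\rangle/(1-z_j^2)$. Put
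\[
\Gamma_h=\frac1{1-z_j^2}\Bigl\|\sum_{0\le i<h}\kappa_j^{-i}v_i\Bigr\|^2\ge1.
\]
The triples which are not near have $i+i'+l>w$. By \eqref{eq:ratio}, the sum in Item~e) is therefore $(1+O(1/\tau))\Gamma_hT(j,j,\tau)$, whereas $\phi(j)\le\Gamma_\infty T(j,j,\tau)$. The tail $\sum_{i\ge h}\kappa_j^{-i}v_i$ has $\kappa_j^{-h}$ times the norm of the whole series, so the triangle inequality gives $\Gamma_h\ge(1-\kappa_j^{-h})^2\Gamma_\infty$. Finally, $\psi(j')/\psi(j)$ is a product of $h$ factors, each equal to $\kappa_j^{-1}+O(L/n)\le1-c$. It is thus $\kappa_j^{-h}+O(L/n)$, which completes the proof.
\end{IEEEproof}

\subsection{Hypercontractivity for Random Chains}

Let $P$ be the distribution on $\{0,1\}^2$ with $P(0,1)=P(1,0)=\frac\delta2$ and $P(1,1)=\sigma-\frac\delta2$. Its marginals are Bernoulli$(\sigma)$, and its correlation coefficient is $\rho$. Norms on $\{0,1\}$ and $\{0,1\}^n$ are taken with respect to independent Bernoulli$(\sigma)$ coordinates.

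\begin{lemma}\label{lem:two}
There is $q\ge1+c$ with $p-q\asymp\delta$ such that the following holds for $(X,Y)\sim P$ and $g\colon\{0,1\}\to[0,\infty)$.
\begin{enumerate}[a)]
\item $\E\,g(X)g(Y)\le\|g\|_p^2$.
\item If $g(1)\le\kappa^{3/2}g(0)$, then $\E\,g(X)g(Y)\le\|g\|_q^2-c\delta\,(g(1)-g(0))^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:two}.
\end{IEEEproof}

We next construct two correlated maximal chains. Let $\zeta=\tau^{-1/4}$, and divide $[0,1]$, from left to right, into intervals $I_1,I_*,I_0$ of lengths $(1-\zeta)\sigma$, $\zeta$ and $(1-\zeta)(1-\sigma)$. Put
\[
\vartheta=1-(q-1)(2\kappa^{3/2})^{q-2},\qquad\theta_*=\min\{1,2\vartheta\}.
\]
Then $\theta_*\asymp\delta$ and $\vartheta\le(1-c)\theta_*$. Let the function $\theta$ be equal to $1-\rho$ on $I_0\cup I_1$ and to $\theta_*$ on $I_*$. Independently for each $i\in[n]$, choose $U_i$ uniformly in $[0,1]$. With probability $\theta(U_i)$, {\em resample} coordinate $i$ by drawing $U_i'$ from the density $\theta/\int\theta$; otherwise set $U_i'=U_i$. The pair $(U_i,U_i')$ is exchangeable, and
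\begin{equation}\label{eq:form}
\E\,g(U_i)g(U_i')=\int(1-\theta)g^2+\frac{(\int\theta g)^2}{\int\theta}.
\end{equation}
Let $\pi_r$ be the set of indices of the $r$ smallest $U_i$, with ties broken by index, and define $\pi_r'$ from $U'$ in the same way. For a nonempty down-set $\A$, let
\[
J=\max\{r:\pi_r\in\A\},\qquad J'=\max\{r:\pi_r'\in\A\}.
\]
If $\mu_r$ denotes the density of $\A$ in layer $r$, then
\begin{equation}\label{eq:chain}
\Pr[J\ge r]=\mu_r,\qquad\E\,V(\min\{J,j\})=|\A\cap\B_j|.
\end{equation}

\begin{lemma}\label{lem:hyper}
The following inequalities hold.
\begin{enumerate}[a)]
\item Let $(X,Y)\sim P^n$ and $F\colon\{0,1\}^n\to[0,\infty)$. Then $\E\,F(X)F(Y)\le\|F\|_p^2$. If $F(x\cup\{i\})\le\kappa^{3/2}F(x)$ for all $x$ and $i$, then $p$ can be replaced by $q$.
\item Let $G\colon\mathbb Z\to(0,\infty)$ be constant for $j\le s-L$ and for $j\ge s+L$, and let $G(j)\le G(j+1)\le\kappa^{3/2}G(j)$ for all $j$. Then, for every nonempty down-set,
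\[
\E\,G(J)G(J')\le(1+e^{-L})\,\bigl(\E\,G(J)^q\bigr)^{2/q}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use the usual tensorization argument in the following form. Suppose that the quadratic form $\E\,g(U_1)g(U_1')$ of an exchangeable pair is positive semidefinite. Suppose also that it is at most $\|g\|_q^2$ on a class of nonnegative functions defined by constraints of the type $g(u)\le a\,g(u')$. Then the same inequality holds for $n$ independent pairs and every $F$ whose one-variable sections belong to the class. Indeed, $g(u)=\|F(u,\cdot)\|_q$ belongs to the class. By the Cauchy--Schwarz inequality and induction, the conditional expectation of $F(U)F(U')$ given $(U_1,U_1')$ is at most $g(U_1)g(U_1')$. Since $\rho>0$, Item~a) now follows from Lemma~\ref{lem:two}.

For Item~b), consider the class of functions $g\ge0$ on $[0,1]$ which take constant values $g_1$ on $I_1$ and $g_0$ on $I_0$, and satisfy $g\le\kappa^{3/2}g_0$. We claim that \eqref{eq:form} is at most $\|g\|_q^2$ on this class. We may assume that $g_0>0$. Let $y_1$, $S$ and $y$ be the mean, the variance and the $q$-norm of the two-point function $(g_0,g_1)$, and let $y_*=\int\theta g/\int\theta$. By \eqref{eq:form},
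\begin{equation}\label{eq:loss1}
\int g^2-\E\,g(U_1)g(U_1')=(1-\zeta)(1-\rho)\bigl[S+(y_*-y_1)^2\bigr]+\theta_*\int_{I_*}(g-y_*)^2.
\end{equation}
Put $\Lambda(x)=x^2-y^2-\frac2q\,y^{2-q}(x^q-y^q)$. The convexity of $t\mapsto t^{2/q}$ gives $\int g^2-\|g\|_q^2\le\int\Lambda(g)$. We have $\Lambda(y)=\Lambda'(y)=0$, and $\Lambda''\le2\vartheta$ on $(0,2\kappa^{3/2}y]$. Since $y\ge g_0/2$, it follows that $\Lambda(g)\le\vartheta(g-y)^2$. Using this bound on $I_*$, and Lemma~\ref{lem:two}b on $I_0\cup I_1$, we obtain
\begin{equation}\label{eq:loss2}
\int g^2-\|g\|_q^2\le(1-\zeta)\bigl[(1-\rho)S-c\delta(g_1-g_0)^2\bigr]+\vartheta\int_{I_*}(g-y)^2.
\end{equation}
As $\vartheta\le(1-c)\theta_*$ and $|y-y_1|\le|g_1-g_0|$, the last term is at most
\[
\theta_*\int_{I_*}(g-y_*)^2+C\zeta\delta\bigl[(y_*-y_1)^2+(g_1-g_0)^2\bigr].
\]
Since $\zeta=o(1)$ and $1-\rho\asymp\delta$, the right side of \eqref{eq:loss2} is at most that of \eqref{eq:loss1}. This proves the claim.

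Let $J_-=|\{i:U_i\in I_1\}|$ and $J_+=|\{i:U_i\notin I_0\}|$, and let $\widetilde J$ be the median of $J_-,J,J_+$. It is determined by the sets $\pi_r$ with $J_-\le r\le J_+$, so it does not change when some $U_i$ moves within $I_0$ or within $I_1$. If $U_i$ is decreased, then the new $\pi_r$ contains the old $\pi_{r-1}$ for every $r$. Because $\A$ is a down-set, $J$ then increases by at most one. The same is true of $J_-$ and $J_+$, and hence of $\widetilde J$. The sections of $G(\widetilde J)$ thus belong to our class, and
\[
\E\,G(\widetilde J)G(\widetilde J')\le\bigl(\E\,G(\widetilde J)^q\bigr)^{2/q}.
\]
By Hoeffding's inequality \cite{Hoeffding},
\begin{equation}\label{eq:typical}
\Pr[J_-\le s-L,\;J_+\ge s+L]\ge1-2e^{-cn/\sqrt\tau},
\end{equation}
and $G(\widetilde J)=G(J)$ on this event. Since $\max G\le\kappa^{3L}\min G$ and $L=o(n/\sqrt\tau)$, replacing $\widetilde J,\widetilde J'$ by $J,J'$ costs a factor of at most $1+e^{-L}$.
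\end{IEEEproof}

Item~a) gives a rough bound for an arbitrary set $\cE$. Let
\[
f_{\cE}(x)=\mathbf 1_{\cE}(x)\,\kappa^{|x|-s}\,\bigl(V(s)e^{-n\mathrm{H_b}(\sigma)}\bigr)^{-1/p}.
\]
Each word of $\cE$ contributes $1/V(s)$ to $\|f_{\cE}\|_p^p$. Also $P^n(x,y)=e^{-n\mathrm H(P)}\kappa^{2s-|x|-|y|}z^{\dH(x,y)-\tau}$, where $z<1$. By Stirling's formula, $e^{n\mathrm H(P)}\le C\tau\sqrt n\,\phi(s)$ and $V(s)e^{-n\mathrm{H_b}(\sigma)}\le C/\sqrt n$. As $\beta>1$, we get
\begin{equation}\label{eq:rough}
\frac{N(\cE)}{\phi(s)}\le C\tau\;\E\,f_{\cE}(X)f_{\cE}(Y)\le C\tau\Bigl(\frac{|\cE|}{V(s)}\Bigr)^\beta.
\end{equation}

\subsection{From Random Chains to a Prescribed Distance}

Let $\Pi(r,r',d)$ be the fraction of the pairs counted by $T(r,r',d)$ which lie in $\A\times\A$. We compare it with $\Pr[J\ge r,\,J'\ge r']$ by harmonic analysis on the layers.

For $0\le k\le\frac n2$, let $\chi_k(x)=\prod_{i=1}^k(x_{2i-1}-x_{2i})$, and let $\mathcal H_k$ be the real span of the images of $\chi_k$ under permutations of the coordinates. We use the following classical fact \cite{James,Filmus}. The spaces $\mathcal H_k$ are absolutely irreducible and pairwise nonisomorphic representations of the symmetric group, and for $r\le\frac n2$, restriction maps $\bigoplus_{k\le r}\mathcal H_k$ isomorphically onto the space of functions on layer $r$.

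Equip $\mathcal H_k$ with the invariant inner product in which $\chi_k$ is a unit vector, and let $\|\chi_k\|_{(r)}$ be the root mean square of $\chi_k$ on layer $r$. On this layer, write $\mathbf 1_\A=\sum_{k\le r}u_{r,k}/\|\chi_k\|_{(r)}$ with $u_{r,k}\in\mathcal H_k$. By Schur's lemma,
\begin{equation}\label{eq:spectral}
\mu_r=\sum_k\|u_{r,k}\|^2,\qquad\Pi(r,r',d)=\sum_{k\le\min\{r,r'\}}\nu_k(r,r',d)\,\langle u_{r,k},u_{r',k}\rangle.
\end{equation}
Here $\nu_k(r,r',d)$ is the mean of $\chi_k(x)\chi_k(y)$ over the pairs counted by $T(r,r',d)$, divided by $\|\chi_k\|_{(r)}\|\chi_k\|_{(r')}$. In particular, $|\nu_k|\le1$.

\begin{lemma}\label{lem:eigen}
Let $r,r'\in\W$ with $|r-r'|\le w$, let $k\le\min\{r,r'\}$, and let $T(r,r',d)$ and $T(r,r',d')$ be positive.
\begin{enumerate}[a)]
\item $|\nu_k(r,r',d)-\nu_k(r,r',d')|\le Ck|d-d'|/n$.
\item If $|d-\tau|\le\tau^{4/5}$, then $|\nu_k(r,r',d)|\le e^{-c\delta k}$.
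\item If $|d-\tau|\le\tau^{4/5}$ and $\delta k\le\tau^{1/8}$, then $|\nu_k(r,r',d)|\le2\rho^k$. If also $r=r'$, then $\nu_k(r,r,d)=(1+o(1))\rho^k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:eigen}.
\end{IEEEproof}

\begin{lemma}\label{lem:transfer}
Let $\A$ be a nonempty down-set. For $r\in\W$, put
\[
b_r=\mu_r-\Pi(r,r,\tau),\qquad Q_r=\Pr[J\ge r,\,J'\ge r]+e^{-w}\mu_r.
\]
Then every near triple $(r,r',d)$ satisfies
\begin{align}
\bigl|\Pi(r,r',d)-\Pr[J\ge r,\,J'\ge r']\bigr|&\le C\tau^{-1/8}\sqrt{b_rb_{r'}},\label{eq:transfer1}\\
\Pi(r,r',d)&\le C\sqrt{Q_rQ_{r'}}.\label{eq:transfer2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $D=\dH(\pi_r,\pi'_{r'})$. The law of $(\pi_r,\pi'_{r'})$ is invariant under permutations of the coordinates. Hence $\Pr[J\ge r,\,J'\ge r']=\E\,\Pi(r,r',D)$, and this has the expansion \eqref{eq:spectral} with coefficients $\bar\nu_k=\E\,\nu_k(r,r',D)$.

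We first locate $D$. Let $D_1$ and $D_2$ be the numbers of resampled coordinates in $\pi_r\setminus\pi'_{r'}$ and in $\pi'_{r'}\setminus\pi_r$. The other coordinates keep their relative order, so the two sets are nested on them. Therefore $D=D_1+D_2+|r-r'-D_1+D_2|$.

The number of coordinates which move from $I_1$ to $I_0$ is binomial with mean $(1+O(\zeta))\frac\tau2$, and so is the number which move from $I_0$ to $I_1$. Suppose that the event in \eqref{eq:typical} holds for both $U$ and $U'$. Then $D_1$ and $D_2$ differ from these two numbers by at most the number of resampled coordinates with $U_i\in I_*$ or $U_i'\in I_*$, which is binomial with mean $O(\zeta\tau)$. The event fails with probability at most $4e^{-c\sqrt n}$, and $D\le n$ always. The variance and Chernoff bounds for binomial variables thus give
\begin{equation}\label{eq:D}
\E|D-\tau|\le C\tau^{3/4},\qquad\Pr\bigl[|D-\tau|>\tau^{4/5}\bigr]\le e^{-c\sqrt\tau}.
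\end{equation}

If $\delta k\le\tau^{1/8}$, then Lemma~\ref{lem:eigen}a and \eqref{eq:D} give $|\bar\nu_k-\nu_k(r,r',d)|\le C\delta k\,\tau^{-1/4}$. If $\delta k>\tau^{1/8}$, then Lemma~\ref{lem:eigen}b and \eqref{eq:D} show that $|\bar\nu_k|$ and $|\nu_k(r,r',d)|$ are both at most $e^{-w}$. In either case,
\[
|\bar\nu_k-\nu_k(r,r',d)|\le C\tau^{-1/8}\min\{1,\delta k\}.
\]
By Lemma~\ref{lem:eigen}b and \eqref{eq:spectral}, $b_r\ge c\sum_k\min\{1,\delta k\}\|u_{r,k}\|^2$. The Cauchy--Schwarz inequality now yields \eqref{eq:transfer1}.

Let $S_r=\sum_{\delta k\le\tau^{1/8}}\rho^k\|u_{r,k}\|^2+e^{-w}\mu_r$. By Lemma~\ref{lem:eigen}c and the above bound for large $k$, we have $\Pi(r,r',d)\le2\sqrt{S_rS_{r'}}$. Consider now two equal layers. If $\delta k\le\tau^{1/8}$, then $\rho^k\ge e^{-C\tau^{1/8}}$, so Lemma~\ref{lem:eigen}c and \eqref{eq:D} give $\bar\nu_k\ge\frac12\rho^k$. For the other values of $k$, we have $\bar\nu_k\ge-e^{-w}$. Hence $S_r\le3Q_r$, which proves \eqref{eq:transfer2}.
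\end{IEEEproof}

\subsection{A Stability Estimate}

\begin{proposition}\label{prop:stab}
Under the assumptions of this section, every down-set $\A$ with $|\A|=V(s)$ satisfies
\[
\frac{N(\A)}{\phi(s)}\le1-c\delta\,\frac{|\A\setminus\B_s|}{V(s)}+e^{-cK}.
\]
\end{proposition}
\begin{IEEEproof}
Let $a_r=\binom nr\mu_r/V(s)$ be the fraction of $\A$ in layer $r$, and let
\[
\Delta=\sum_{r>s}a_r\min\{1,\delta(r-s)\}\;\ge\;\delta\,\frac{|\A\setminus\B_s|}{V(s)}.
\]
We prove that $N(\A)/\phi(s)\le1-c\Delta+e^{-cK}$. Step~1 gives this bound for the layers up to $s+K$, and Steps~2--4 show that the other layers add at most $o(1)\Delta+e^{-cK}$.

\smallskip
{\em Step 1: the layers up to $s+K$.} Let $\widehat J$ be the median of $s-K,J,s+K$, and define $\widehat J'$ likewise. By \eqref{eq:chain},
\[
N(\A\cap\B_{s+K})=\E\,\phi(\min\{J,s+K\})-\sum_{r,r'\le s+K,\;d\le\tau}T(r,r',d)\bigl(\mu_{\max\{r,r'\}}-\Pi(r,r',d)\bigr).
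\]
All terms of the sum are nonnegative. Let $\mathcal L$ be its part over the near triples with $r,r'\in(s-K,s+K]$. Then $N(\A\cap\B_{s+K})\le\E\,\phi(\widehat J)-\mathcal L$.

Let $\mathcal L^*$ be obtained from $\mathcal L$ by replacing $\Pi(r,r',d)$ with $\Pr[J\ge r,\,J'\ge r']$. By \eqref{eq:transfer1} and Items~a) and~d) of Lemma~\ref{lem:balls},
\[
|\mathcal L^*-\mathcal L|\le Cw\tau^{-1/8}\sum_{s-K<r\le s+K}T(r,r,\tau)\,b_r\le Cw\tau^{-1/8}\mathcal L.
\]
By exchangeability, the coefficient of $T(r,r',d)$ in $\mathcal L^*$ is the probability that both $r$ and $r'$ lie in $(\widehat J',\widehat J\,]$. Lemma~\ref{lem:balls}e therefore gives
\[
\mathcal L^*\ge(1-C\tau^{-1/2})\,\phi(s)\cdot\tfrac12\,\E\bigl(\psi(\widehat J)-\psi(\widehat J')\bigr)^2.
\]
With $\eta=\tau^{-1/9}$, it follows that $\mathcal L/\phi(s)\ge(1-\eta)\bigl(\E\,\psi(\widehat J)^2-\E\,\psi(\widehat J)\psi(\widehat J')\bigr)$. Consecutive values of $\psi$ in $\W$ have ratio $\kappa+o(1)$, so Lemma~\ref{lem:hyper}b applies, and
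\begin{equation}\label{eq:low1}
\frac{N(\A\cap\B_{s+K})}{\phi(s)}\le\eta\,\E\,\psi(\widehat J)^2+(1-\eta)(1+e^{-L})\bigl(\E\,\psi(\widehat J)^q\bigr)^{2/q}.
\end{equation}

Define $\gamma(j)=\delta$ for $j<s$, and $\gamma(j)=Z(j)\min\{1,\delta(j-s)\}$ for $j\ge s$. Let $\alpha=q/p$, so that $1-\alpha\asymp\delta$. For $|j-s|\le K$ we have $|\ln Z(j)|\asymp|j-s|$, and hence
\[
1+\alpha(Z(j)-1)-Z(j)^\alpha=\alpha\int_1^{Z(j)}(1-t^{\alpha-1})\,dt\ge c\gamma(j).
\]
By Lemma~\ref{lem:balls}c, $\psi(j)^q=Z(j)^{\alpha+o(\delta)}$. This differs from $Z(j)^\alpha$ by $o(\delta)$ if $j<s$, and by at most $o(\delta)\,(j-s)\,Z(j)e^{-c\delta(j-s)}$ if $j\ge s$. Both errors are $o(1)\gamma(j)$. The same lemma gives $\psi(j)^2\le Z(j)$ for $j\le s$, and $\psi(j)^2\le Z(j)e^{C\delta(j-s)}$ for $j>s$. Consequently,
\begin{equation}\label{eq:pointwise}
\psi(j)^q\le1+\alpha(Z(j)-1)-c\gamma(j),\qquad\psi(j)^2\le Z(j)+e^{C\delta K}\gamma(j).
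\end{equation}

Let $a_+=\sum_{r>s+K}a_r$ and $\Delta'=\E\,\gamma(\widehat J)+a_+$. Since
\[
\gamma(j)\ge\frac1{V(s)}\sum_{s<r\le j}\binom nr\min\{1,\delta(r-s)\},
\]
it follows from \eqref{eq:chain} that $\Delta'\ge\Delta$. It also follows that $\E\,Z(\widehat J)\le1-a_++Z(s-K)$, where $Z(s-K)\le e^{-cK}$. Taking expectations in \eqref{eq:pointwise} gives
\[
\E\,\psi(\widehat J)^q\le1-c\Delta'+e^{-cK},\qquad\E\,\psi(\widehat J)^2\le1+e^{C\delta K}\Delta'+e^{-cK}.
\]
Now $\eta e^{C\delta K}=o(1)$, and $t^{2/q}\le t+Ce^{-cK}$ for $0\le t\le1+e^{-cK}$. Thus \eqref{eq:low1} yields
\begin{equation}\label{eq:low}
N(\A\cap\B_{s+K})/\phi(s)\le1-c\Delta+e^{-cK}.
\end{equation}

\smallskip
{\em Step 2: separating the layers.} Fix $c_1=c_1(\eps)>0$ with $1+2c_1\le p$. For $t\in\{K,L\}$, put $t'=\lfloor c_1t\rfloor$. By Lemma~\ref{lem:basic}b and Items~a) and~b) of Lemma~\ref{lem:balls}, every $r\ge s+t$ satisfies
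\[
\deg_{s+t'}(r)\le C\,\frac{\phi(s+t)}{V(s+t)}\,\kappa_{s+t}^{\,t'-t}\le C\,\frac{\phi(s)}{V(s)}\Bigl(\frac{\kappa^{1+c_1}}\lambda+o(1)\Bigr)^t=o(1)\,\frac{\phi(s)}{V(s)}.
\]
Moreover, $|\A\setminus\B_{s+t}|\le\Delta V(s)$. Hence, for every $\A'\subseteq\A$,
\[
N(\A')\le N(\A'\cap\B_{s+t})+N(\A'\setminus\B_{s+t'})+o(1)\Delta\phi(s).
\]
Apply this to $\A$ with $t=L$, and then to $\A\cap\B_{s+L}$ with $t=K$. With $\A^{\rm far}=\A\setminus\B_{s+L'}$ and $\A^{\rm mid}=(\A\cap\B_{s+L})\setminus\B_{s+K'}$, we obtain
\begin{equation}\label{eq:split}
N(\A)\le N(\A\cap\B_{s+K})+N(\A^{\rm far})+N(\A^{\rm mid})+o(1)\Delta\phi(s).
\end{equation}

\smallskip
{\em Step 3: the far layers.} Let $\omega(x)=\min\{1,\kappa^{(|x|-s-L')/4}\}$. The function $f_\A\omega^2$ dominates $f_{\A^{\rm far}}$, and it satisfies the ratio condition of Lemma~\ref{lem:hyper}a because $\A$ is a down-set. Define $q'$ by $\frac1{q'}=\frac1q-\frac1p\asymp\delta$. By \eqref{eq:rough} and H\"older's inequality,
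\[
N(\A^{\rm far})/\phi(s)\le C\tau\,\|f_\A\omega^2\|_q^2\le C\tau\,\|f_\A\omega\|_p^2\,\|\mathbf 1_\A\omega\|_{q'}^2.
\]
On the layers $r\le s+L'/2$ we have $\omega\le e^{-cL}$. The other layers contain at most a fraction $\Delta$ of $\A$, and on them $\mu_r\le1/Z(r)\le e^{-cL}$ by \eqref{eq:chain} and Markov's inequality. Therefore
\[
\|f_\A\omega\|_p^p\le\min\{1,\Delta+e^{-cL}\},\qquad\|\mathbf 1_\A\omega\|_{q'}\le e^{-cL/q'}\le e^{-c\ln^2\tau}.
\]
Since $p<2$, this gives
\begin{equation}\label{eq:far}
N(\A^{\rm far})/\phi(s)\le o(1)\,(\Delta+e^{-cL}).
\end{equation}

\smallskip
{\em Step 4: the middle layers.} In this step, sums over $r$ range over $s+K'<r\le s+L$. For the triples which are not near, use $\Pi(r,r',d)\le\mu_{\max\{r,r'\}}$ and Lemma~\ref{lem:balls}a. For the near triples, use \eqref{eq:transfer2} and Lemma~\ref{lem:balls}d. The result is
\begin{equation}\label{eq:mid1}
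\frac{N(\A^{\rm mid})}{\phi(s)}\le e^{-cw}\sum_r\psi(r)^2\mu_r+Cw\sum_r\psi(r)^2\Pr[J\ge r,\,J'\ge r].
\end{equation}
Here $\psi(r)^2\mu_r\le e^{C\delta L}Z(r)\mu_r\le e^{C\ln^2\tau}a_r$, so the first term is $o(1)\Delta$.

Let $G(j)=\psi(j)\min\{1,\kappa^{(j-s-K')/4}\}$ for $j\in\W$, and extend $G$ by its end values outside $\W$. This function satisfies the assumptions of Lemma~\ref{lem:hyper}b. Since $\psi$ grows geometrically, the second sum in \eqref{eq:mid1} is at most $C\,\E\,G(J)G(J')$. If $j\le s+K'/10$, then
\[
G(j)\le(\kappa^{5/4})^{K'/10}\,\kappa^{-9K'/40}=\kappa^{-K'/10}.
\]
If $s+K'/10<j\le s+L$, then $G(j)^q\le Z(j)^{\alpha+o(\delta)}\le e^{-c\delta K}Z(j)$, and the sum of $Z(j)\mu_j$ over these $j$ is at most $C\Delta$. Hence
\[
\E\,G(J)^q\le e^{-cK}+Ce^{-c\delta K}\Delta\le1.
\]
Apply Lemma~\ref{lem:hyper}b, and note that $2/q>1$ and $\ln w=o(\delta K)$. We obtain
\begin{equation}\label{eq:mid}
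N(\A^{\rm mid})/\phi(s)\le o(1)\Delta+e^{-cK}.
\end{equation}
Substituting \eqref{eq:low}, \eqref{eq:far} and \eqref{eq:mid} into \eqref{eq:split} completes the proof.
\end{IEEEproof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Let $\A$ maximize $N$ among the sets of size $V(s)$. Assume first that $\A$ is a down-set, and suppose that $\A\ne\B_s$. The sets $\cE=\A\setminus\B_s$ and $\cF=\B_s\setminus\A$ then have the same positive size. Since $N(\A)\ge\phi(s)$ and $\ln(1/\delta)=o(K)$, Proposition~\ref{prop:stab} gives $|\cE|\le e^{-cK}V(s)$. We claim that
\begin{equation}\label{eq:small}
N(\cE)+N(\cF)=o(1)\,|\cE|\,\frac{\phi(s)}{V(s)}.
\end{equation}

Let $j$ be the least integer with $V(j)\ge|\cE|$. If $j<s-c_0n$, then $|\cE|\le e^{-cn}V(s)$. In this case \eqref{eq:small} follows from \eqref{eq:rough}, because $\tau e^{-cn(\beta-1)}\le\tau e^{-c\tau}=o(1)$. Otherwise, Lemma~\ref{lem:balls}b gives $V(j)\le C|\cE|$, and hence $s-j\ge cK$. Enlarge $\cE$ to a set of size $V(j)$ and compress it to a down-set. Proposition~\ref{prop:stab}, applied to the $\frac\eps2$-admissible triple $(n,j,\tau)$, gives $N(\cE)\le2\phi(j)$, and likewise $N(\cF)\le2\phi(j)$. By Lemma~\ref{lem:balls}b and \eqref{eq:params},
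\[
\frac{\phi(j)}{V(j)}\le e^{-c\delta(s-j)}\,\frac{\phi(s)}{V(s)}.
\]
As $\delta K\to\infty$, this proves \eqref{eq:small}.

Expanding $\mathbf 1_\A=\mathbf 1_{\B_s}+\mathbf 1_{\cE}-\mathbf 1_{\cF}$ and using Lemma~\ref{lem:basic}b, we get
\begin{align*}
N(\A)-N(\B_s)&\le2N(\cE,\B_s)-2N(\cF,\B_s)+N(\cE)+N(\cF)\\
&\le-2|\cE|\binom s{\tau/2}\binom{n-s-1}{\tau/2}+N(\cE)+N(\cF).
\end{align*}
The product of the two binomial coefficients has the order of $T(s,s,\tau)/\binom ns\asymp\phi(s)/V(s)$. By \eqref{eq:small}, the right side is negative for large $\tau$, which is a contradiction. Thus $\B_s$ is the only down-set among the maximizers.

By Lemma~\ref{lem:basic}a, an arbitrary maximizer is carried to $\B_s$ by a sequence of compressions, all of which preserve $N$. It remains to show that if $\mathsf C_i\A$ is a Hamming ball of radius $s$ and $N(\mathsf C_i\A)=N(\A)$, then $\A$ is also such a ball. The center of $\mathsf C_i\A$ has $i$-th coordinate zero. After a translation of the other coordinates, $\A_0\setminus\A_1$ and $\A_1\setminus\A_0$ therefore partition layer $s$ of $\{0,1\}^{n-1}$. By Lemma~\ref{lem:basic}a, no pair at distance $\tau$ joins the two parts.

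Any two words $x,x'$ of this layer at distance~2 are both at distance $\tau$ from a third word of the layer. Such a word is obtained from $x\cap x'$ by deleting $\frac\tau2-1$ elements and adding $\frac\tau2$ elements from outside $x\cup x'$. Hence $x$ and $x'$ lie in the same part, and so one of the parts is empty. It follows that $\A$ is either $\mathsf C_i\A$ or its reflection in coordinate $i$. Since $N$ is invariant under translations, the theorem is proved.

\subsection{Proof of Corollary~\ref{cor:order}}\label{sec:proofcor}

We have $M\asymp V(s)\asymp\binom n{s-1}$. For the lower bounds, take any $\A\supseteq\B_{s-1}$ of size $M$. Each word of weight $s-1$ is at distance exactly $\tau$ from at least $\binom{s-1}{\lceil\tau/2\rceil}\binom{n-s+1}{\lfloor\tau/2\rfloor}$ words of $\B_{s-1}$. This has the required order, since $s-\lceil\tau/2\rceil\ge cn$.

For the upper bounds, it suffices to estimate $N(\A)$ when $|\A|=V(s)$. If $\tau$ is bounded in terms of $\eps$, then $N(\A)\le(n+1)^\tau|\A|$ is enough. If $\tau$ is large and even, then Theorem~\ref{thm:main} and Lemma~\ref{lem:balls}a give
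\begin{equation}\label{eq:even}
N(\A)\le\phi(s)\le C\,V(s)\binom s{\tau/2}\binom{n-s}{\tau/2}.
\end{equation}

Finally, let $\tau=2t-1$ be large. Put $m=\lceil n/\tau\rceil$ and $\A'=\A\times\{0,1\}^m$. At least $m2^mN(\A)$ ordered pairs in $\A'$ are within distance $2t$. Let $s'$ be the least radius of a ball in $\{0,1\}^{n+m}$ with at least $|\A'|$ words. The set $\B_s\times\{0,1\}^m$ lies between the balls of radii $s$ and $s+m$, so $s\le s'\le s+m$. Thus $(n+m,s',2t)$ is $\frac\eps2$-admissible, and the ball of radius $s'$ has at most $C|\A'|$ words. Applying \eqref{eq:even} to these parameters gives
\[
m2^mN(\A)\le C\,2^m|\A|\binom{s+m}t\binom{n+m-s}t\le C\,2^m|\A|\binom st\binom{n-s}t,
\]
where the last inequality uses $mt=O(n)$ and $s-t\ge cn$. Since $\binom{n-s}t\le Cm\binom{n-s}{t-1}$, the upper bound in \eqref{eq:order} follows.

\appendices

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

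By homogeneity and continuity, we may take $g(0)=1$ and $g(1)=u=\kappa e^y$ with $y\in\mathbb R$. Put $b=p/2$ and $y_0=\ln\kappa$. Since $\kappa^p=\lambda$,
\[
\Phi(y):=\ln\frac{\E\,g(X)g(Y)}{\|g\|_p^2}=\mathrm{const}+\ln(z+\cosh y)-\frac1b\ln\cosh(by).
\]
This function is even, and
\[
\Phi'(y)=\frac{\tanh(by)}{z+\cosh y}\,\bigl(R(y)-z\bigr),\qquad R(y)=\frac{\sinh((1-b)y)}{\sinh(by)}.
\]
At $u=1$, both $\E\,g(X)g(Y)$ and $\|g\|_p^2$ have value~1 and derivative $2\sigma$ with respect to $u$. Hence $\Phi(\pm y_0)=\Phi'(\pm y_0)=0$ and $R(y_0)=z$. For $y>0$,
\[
(\ln R)'(y)=(1-b)\coth((1-b)y)-b\coth(by)<0,
\]
because $x\coth x$ is strictly increasing and $b>1-b$. Thus $\Phi$ increases on $[0,y_0]$ and decreases on $[y_0,\infty)$, which proves Item~a).

We have $y_0\asymp1$, $2b-1\ge c$ and $1-b\asymp\delta$. On $[y_0/2,2y_0]$, therefore, $(\ln R)'\le-c$ and $R\asymp\delta$, so $|\Phi'(y)|\ge c\delta|y-y_0|$. Together with the monotonicity of $\Phi$, this gives
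\[
\Phi(y)\le-c\delta\min\{1,(|y|-y_0)^2\},\qquad y\in\mathbb R.
\]
The condition $u\le\kappa^{3/2}$ means that $y\le y_0/2$, which keeps $y$ away from the second maximum of $\Phi$. Under this condition, $\Phi(y)\le-c\delta(u-1)^2$.

For $1\le t\le2$, let $g_t=g^t/\E\,g^t$. If $u\le\kappa^{3/2}$, then
\[
\frac d{dt}\ln\|g\|_t=\frac{\E[g_t\ln g_t]}{t^2}\le\operatorname{Var}(g_t)\le C(u-1)^2.
\]
Choose $q=p-c_2\delta$ with a sufficiently small $c_2=c_2(\eps)>0$. Then $q\ge1+c$, and $\E\,g(X)g(Y)\le\|g\|_q^2\,e^{-c\delta(u-1)^2}$. Since $\|g\|_q\ge\frac12$ and $u$ is bounded, Item~b) follows.

\section{Proof of Lemma~\ref{lem:eigen}}\label{app:eigen}

By symmetry, assume that $r\le r'$. Let $(X,Y)$ be uniform over the pairs counted by $T(r,r',d)$, with parts \eqref{eq:parts}. Given $X$, the word $Y$ is obtained by deleting a uniformly chosen set of $n_{10}$ elements of $X$, and independently adding a uniformly chosen set of $n_{01}$ elements of its complement.

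If $\chi_k(X)\ne0$, then each pair $\{2i-1,2i\}$ with $i\le k$ has one element in $X$ and one outside it. Let $\xi_i$ indicate that the former is deleted, and let $\xi_i'$ indicate that the latter is added. Then
\[
\nu_k(r,r',d)=\frac{\|\chi_k\|_{(r)}}{\|\chi_k\|_{(r')}}\;\Xi_k(d),\qquad\Xi_k(d)=\E\prod_{i=1}^k(1-\xi_i-\xi_i').
\]
As a function of $r$, the quantity $\|\chi_k\|_{(r)}^2$ is proportional to $\prod_{i=0}^{k-1}(r-i)(n-r-i)$, which is nondecreasing for $k\le r\le\frac n2$. The ratio of the norms is thus at most~1, and it does not depend on $d$. It suffices to estimate $\Xi_k(d)$.

Passing from $d$ to $d+2$ requires one more deletion and one more addition. They affect one of the $k$ pairs with probability at most $\frac kr+\frac k{n-r}$. This proves Item~a).

Assume from now on that $|d-\tau|\le\tau^{4/5}$, and put $\alpha=n_{10}/r$ and $\alpha'=n_{01}/(n-r)$. Then
\[
\alpha=\bigl(1+O(\tau^{-1/5})\bigr)\frac\delta{2\sigma}\le1-c,\qquad\alpha'=\bigl(1+O(\tau^{-1/5})\bigr)\frac\delta{2(1-\sigma)}\le\frac12-c.
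\]
Choose $c_3=c_3(\eps)>0$ such that $n_{01}\le\frac12(n-r-c_3n)$, and let $k_1=\min\{k,\lfloor c_3n\rfloor\}$. The product defining $\Xi_k(d)$ vanishes unless $\xi_i=\xi_i'$ for all $i\le k_1$. The vector $(\xi_i')_{i\le k_1}$ is independent of $(\xi_i)_{i\le k_1}$, and by the choice of $c_3$ its most likely value is the zero vector. Hence
\[
|\Xi_k(d)|\le\binom{n-r-k_1}{n_{01}}\Big/\binom{n-r}{n_{01}}\le(1-\alpha')^{k_1}\le e^{-c\delta k},
\]
which is Item~b).

For Item~c), make the deletions and additions independently with probabilities $\alpha$ and $\alpha'$, and condition on their numbers being $n_{10}$ and $n_{01}$. By Stirling's formula, this event has probability $p_0\ge c/\tau$. Let
\begin{gather*}
\varphi=1-\alpha+\alpha e^{\mathrm it},\qquad\varphi'=1-\alpha'+\alpha'e^{\mathrm it'},\\
\Psi=(1-\alpha)(1-\alpha')-\alpha\alpha'e^{\mathrm i(t+t')},\qquad\rho_1=1-\alpha-\alpha'.
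\end{gather*}
Fourier inversion gives
\[
p_0\bigl(\Xi_k(d)-\rho_1^k\bigr)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\bigl(\Psi^k-(\rho_1\varphi\varphi')^k\bigr)\,\varphi^{r-k}(\varphi')^{n-r-k}\,e^{-\mathrm i(n_{10}t+n_{01}t')}\,dt\,dt'.
\]
Put $v=|t|+|t'|$. We have $\rho_1=\rho+O(\delta\tau^{-1/5})\ge c$, and both $\Psi$ and $\rho_1\varphi\varphi'$ are equal to $\rho_1(1+O(\delta v))$. Since $k=o(n)$, we also have $|\varphi|^{r-k}|\varphi'|^{n-r-k}\le e^{-c\tau v^2}$. For $\delta k\le\tau^{1/8}$, the integral is therefore bounded in absolute value by
\[
C\rho_1^k\int_{\mathbb R^2}\delta k\,v\,e^{C\delta kv-c\tau v^2}\,dt\,dt'\le C\rho_1^k\,\delta k\,\tau^{-3/2}.
\]
It follows that $\Xi_k(d)=\rho_1^k\bigl(1+O(\delta k/\sqrt\tau)\bigr)=(1+o(1))\rho^k$, which proves Item~c).

\begin{thebibliography}{99}
\bibitem{KKL} J. Kahn, G. Kalai and N. Linial, ``The influence of variables on Boolean functions,'' {\em Proc. 29th Symposium on Foundations of Computer Science}, pp.~68--80, 1988.
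\bibitem{Sason} I. Sason, ``Information inequalities via submodularity and a problem in extremal graph theory,'' {\em Entropy}, vol.~24, no.~5, paper~597, 2022; arXiv:2204.13410.
\bibitem{Jakhar} G. Jakhar, G. R. Kurri, S. Chillara and V. M. Prabhakaran, ``Generalized information inequalities via submodularity, and two combinatorial problems,'' arXiv:2601.15723, 2026.
\bibitem{RR} C. Rashtchian and W. Raynaud, ``Edge isoperimetric inequalities for powers of the hypercube,'' {\em Electron. J. Combin.}, vol.~29, no.~1, P1.47, 2022.
\bibitem{KS} N. Kirshner and A. Samorodnitsky, ``A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres,'' {\em IEEE Trans. Inf. Theory}, vol.~67, 2021; numbering as in arXiv:1909.11929.
\bibitem{Harper} L. H. Harper, ``Optimal assignments of numbers to vertices,'' {\em J. SIAM}, vol.~12, pp.~131--135, 1964.
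\bibitem{Hart} S. Hart, ``A note on the edges of the $n$-cube,'' {\em Discrete Math.}, vol.~14, pp.~157--163, 1976.
\bibitem{Yu} L. Yu, ``Edge-isoperimetric inequalities and ball-noise stability: linear programming and probabilistic approaches,'' {\em J. Combin. Theory Ser. A}, vol.~188, 2022; arXiv:2002.03296.
\bibitem{Kleitman} D. J. Kleitman, ``On a combinatorial conjecture of Erd\H{o}s,'' {\em J. Combin. Theory}, vol.~1, pp.~209--214, 1966.
\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' {\em J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{ACKL} A. Ashikhmin, G. Cohen, M. Krivelevich and S. Litsyn, ``Bounds on distance distributions in codes of known size,'' {\em IEEE Trans. Inf. Theory}, vol.~51, pp.~250--258, 2005.
\bibitem{Polyanskiy} Y. Polyanskiy, ``Hypercontractivity of spherical averages in Hamming space,'' {\em SIAM J. Discrete Math.}, vol.~33, 2019; arXiv:1309.3014.
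\bibitem{Lubell} D. Lubell, ``A short proof of Sperner's lemma,'' {\em J. Combin. Theory}, vol.~1, p.~299, 1966.
\bibitem{Olesz} K. Oleszkiewicz, ``On a nonsymmetric version of the Khinchine--Kahane inequality,'' in {\em Stochastic Inequalities and Applications}, Birkh\"auser, pp.~157--168, 2003.
\bibitem{James} G. D. James, {\em The Representation Theory of the Symmetric Groups}, Lecture Notes in Mathematics, vol.~682, Springer, 1978.
\bibitem{Filmus} Y. Filmus, ``An orthogonal basis for functions over a slice of the Boolean hypercube,'' {\em Electron. J. Combin.}, vol.~23, no.~1, P1.23, 2016.
\end{thebibliography}
\end{document}
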